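# A Sharp Stability Threshold for Self-Distillation in Further Pre-training of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2023) adapt a pre-trained model by repeatedly restarting it and training it on a masked auto-encoding loss plus a loss that matches the previous model's representations. Their analysis of a linear model suggests that every round adds regularization and that the first round matters most, but it omits the masked auto-encoding loss. We determine how far these conclusions extend when that loss is restored. We use fixed features and a frozen decoder, and train each model by gradient flow for time $\tau$. Let $q$ be the largest curvature of the distillation loss. For every smooth convex auto-encoding loss, the map from teacher to student representations is $\kappa(\tau q)$-Lipschitz, for an explicit function $\kappa$. Conversely, if the dimension and the feature norms are unrestricted, binary masked-token problems approximate *every* $\kappa(\tau q)$-Lipschitz map on bounded sets. Hence the first round always moves the representations most if and only if $\tau q\le 3/2+\ln 2$. Above this threshold the rounds can oscillate forever. After fine-tuning, a held-out prediction and, up to an additive constant, the distance from initialization can then follow any prescribed periodic sequences to any accuracy.

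## 1 Introduction

A pre-trained model is often trained further on unlabeled target data before it is fine-tuned. Lee et al. (2023) found that this step can overfit and proposed self-distillation as a remedy. The further pre-trained model becomes a teacher. A student restarts from the original weights and minimizes the masked auto-encoding loss plus the squared distance to the teacher's representations. The student can then teach another round.

To explain the resulting gains, Lee et al. study a model that is linear in its weights. They give bounds on the generalization gap and on the distance from initialization that decrease with the number of rounds, and they argue that the first round has the largest effect. They cite this argument in support of running only one round.

However, the student in their analysis is a ridge regression on the teacher's outputs. The student in their experiments also minimizes the masked auto-encoding loss, and it stops after a fixed number of steps. A natural improvement of their theory would cover this procedure in the same linear model. With a frozen affine decoder every round is still convex, so one might expect the same qualitative behavior.

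We identify exactly what can be guaranteed. One round satisfies a Lipschitz bound that depends only on the training time and on the curvature of the distillation loss. Up to approximation on bounded sets, it satisfies nothing else.

We make three contributions in this setting.

- We characterize the closure of the set of teacher-to-student maps as the set of all $\kappa(\tau q)$-Lipschitz maps (Theorems 1 and 2).
- We show that the first round is guaranteed to move the representations most exactly when $\tau q\le 3/2+\ln 2$. Below this value the rounds always converge, and above it they need not (Corollary 1).
- Above the threshold, we construct cross-entropy instances in which a held-out prediction and the fine-tuned distance from initialization, the latter up to a constant, approximately follow arbitrary periodic sequences in all rounds (Theorem 3).

## 2 Related Work

**Repeated Self-Distillation.** Mobahi et al. (2020) show that repeated distillation of kernel regression amplifies regularization, which is also the mechanism in the analysis of Lee et al. (2023). Borup & Andersen (2021) add ground-truth targets to this recursion. Pareek et al. (2024) and Dang et al. (2026) quantify the gains of tuned self-distillation for ridge regression, and the latter observe that label-anchored rounds need not improve monotonically. Wu et al. (2026) derive U-shaped risk curves for linear self-training. In these analyses a round acts affinely once its hyperparameters are fixed. We allow any smooth convex auxiliary loss and determine which nonlinear maps arise.

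**Dynamics of Training and Retraining.** Perdomo et al. (2020) give a contraction condition for repeated exact minimization of strongly convex risks. Our instability is caused instead by finite training time. Chatziafratis et al. (2019) and Abbe & Sandon (2020) embed computations in online or stochastic gradient descent, using ordered examples or specially designed networks. We share their idea of programming an optimizer. Our program is a single convex full-batch loss, and its power matches an upper bound exactly.

**Approximation of Lipschitz Maps.** Goujon (2026) and Murari et al. (2026) prove universality theorems for 1-Lipschitz networks. The former uses half-space projections as building blocks, and the latter treats vector-valued Euclidean maps. Our Lemma 1 is a variant that allows only half-space projections. We use it as a tool, claim no novelty for it, and prove it for completeness. The proof uses two known devices: rotating a subspace by many projections (see Kopecká & Müller, 2014) and interpolating squared distances in a larger space (see Bezdek & Connelly, 2002).

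## 3 Method

### 3.1 Preliminaries

**Problem Statement.** We are given sequences $x_1,\dots,x_n$ and pre-trained weights $w_{\rm init}$. Following Lee et al. (2023), the encoder is $f(x,w)=W\varphi(x)\in\mathbb R^p$. Here $\varphi$ is an arbitrary fixed map into $\mathbb R^d$, and $w$ is the vectorization of $W$. Let $\sigma_1>0$ be the largest singular value of $[\varphi(x_1),\dots,\varphi(x_n)]$, and define

$$Pw=\sigma_1^{-1}\big(f(x_1,w),\dots,f(x_n,w)\big),\qquad q=2\sigma_1^2/n .$$

Then $\|P\|=1$, and the distillation loss for a teacher $w'$ is

$$\frac1n\sum_{i=1}^n\|f(x_i,w)-f(x_i,w')\|^2=\frac q2\|P(w-w')\|^2 .$$

**Masked Auto-Encoding.** Each of the $K$ tokens of a sequence is masked independently with probability $\gamma\in(0,1)$. The loss $L(w)$ is the mean negative log-likelihood of the masked tokens, averaged over masks and sequences. An empty mask contributes zero. We call $L$ *admissible* if it is convex with Lipschitz gradient. With a frozen affine decoder, both cross-entropy and squared error are admissible.

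Our examples use a narrow subclass. Let $\ell(z)=\ln(1+e^z)$, so that $\ell'$ is the sigmoid. A *binary instance* has vocabulary $\{0,1\}$, output dimension $p=1$, feature dimension $d>n$, and clean features $\varphi(x_i)=\sqrt{nq/2}\,e_i$. Given a masked input $\hat x$, its decoder assigns probability $\ell'(f(\hat x,w))$ to token 1 at each masked position. Such instances satisfy the overparameterization and full-rank assumptions of Lee et al., and $P$ selects the first $n$ coordinates.

### 3.2 The Round Map

Every run starts at $w_{\rm init}$ and follows gradient flow for the same time $\tau>0$. The first run minimizes $L$ alone and ends at the teacher $w_0$. For a target representation $u$, let $w^u$ solve

$$\dot w=-\nabla L(w)+qP^\top\big(u-P(w-w_{\rm init})\big),\qquad w(0)=w_{\rm init}.\tag{1}$$

The rounds are given by $u_t=P(w_t-w_{\rm init})$ and $w_{t+1}=w^{u_t}(\tau)$. This is Algorithm 1 of Lee et al. with full-batch gradient flow, a frozen decoder and a fixed training time. We have $u_{t+1}=\Psi(u_t)$ for the *round map*

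$$\Psi(u)=P\big(w^u(\tau)-w_{\rm init}\big).$$

Fine-tuning is as in their analysis: $w_{t,T}$ is obtained from $w_t$ by gradient flow on $\frac12\sum_i\|f(x_i,w)-y_i\|^2$ for time $T$.

## 4 Theoretical Analysis

This section characterizes the possible round maps. Define

$$\kappa(\sigma)=\begin{cases}1-e^{-\sigma},&0\le\sigma\le\ln2,\\[2pt] \sqrt{\tfrac14+\tfrac12(\sigma-\ln 2)},&\sigma\ge\ln 2 .\end{cases}$$

This function is strictly increasing and equals 1 at $\sigma_*=3/2+\ln2\approx2.193$. We write $\kappa$ for $\kappa(\tau q)$. The first theorem holds in every dimension.

**Theorem 1.** *For every admissible $L$ and all $u,u'$,*

$$\|w^u(\tau)-w^{u'}(\tau)\|\le\kappa\|u-u'\| .$$

*In particular, $\Psi$ is $\kappa$-Lipschitz, and for every $t\ge1$,*

$$\|u_{t+1}-u_t\|\le\|w_{t+1}-w_t\|\le\kappa^t\|u_1-u_0\|\le\kappa^t\|w_1-w_0\| .$$

Proofs are collected in Appendix A. Our main result is the converse.

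**Theorem 2.** *Fix $n\ge1$, $\tau,q>0$ and $\gamma\in(0,1)$. For every $\kappa$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ and all $R,\varepsilon>0$, there is a binary instance with*

$$\sup_{\|u\|\le R}\|\Psi(u)-G(u)\|\le\varepsilon,\qquad \|u_0-G(0)\|\le\varepsilon .$$

*Its dimension, sequence length, masked features and initial weights may depend on all of these parameters.*

Thus, under uniform convergence on bounded sets, the closure of the set of round maps is exactly the set of $\kappa$-Lipschitz maps. Binary masked-token prediction already generates the whole closure.

The form of $\kappa$ has a simple explanation. Consider two students whose targets are one unit apart. The distillation loss increases their squared weight distance fastest when their representations are half a unit apart. A convex loss cannot increase this distance. It can, however, rotate the excess over one half into weights that clean inputs do not see, and rotate it back just before training ends. These weights form the null space that the ridge student of Lee et al. sets to zero. Under the full objective, they can store and amplify differences between teachers.

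## 5 Examples

### 5.1 Main Results

**The First Round.** The two theorems determine the largest possible effect of a later round.

**Corollary 1.** *Fix $\tau,q>0$. For every $t\ge1$,*

$$\sup\frac{\|u_{t+1}-u_t\|}{\|u_1-u_0\|}=\kappa^t,$$

*where the supremum is over instances with admissible $L$ and $u_1\ne u_0$. Hence no later round can move the representations more than the first if and only if $\tau q\le\sigma_*$.*

*If $\tau q<\sigma_*$, then $w_t$ converges geometrically on every such instance. If $\tau q>\sigma_*$ and $\varepsilon>0$, some binary instance with $n=1$ has $|u_{2t}-1|\le\varepsilon$ and $|u_{2t+1}|\le\varepsilon$ for all $t\ge0$.*

The threshold corresponds to short training. At $\tau q=\sigma_*$, a student trained on the distillation loss alone closes only about 89% of its gap to the teacher, even in the fastest direction.

**Distance and Prediction after Fine-tuning.** The instability also reaches the quantities that Lee et al. study.

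**Theorem 3.** *Let $\tau q>\sigma_*$, $0<T<\infty$ and $\varepsilon>0$. Let $(a_t)$ and $(b_t)$ be periodic real sequences. There exist a binary instance with $n=4$, real fine-tuning labels, a held-out sequence $x^\circ$ and a constant $C$ such that, for every $t\ge0$,*

$$\big|\,\|w_{t,T}-w_{\rm init}\|-C-a_t\big|\le\varepsilon,\qquad |f(x^\circ,w_{t,T})-b_t|\le\varepsilon .$$

Every finite sequence extends to a periodic one. For instance, the first thousand rounds can leave both quantities almost unchanged while the next changes them by a large amount. The distance can also fall while the held-out error rises.

This does not contradict the theorems of Lee et al., which are upper bounds for the ridge student. It shows that, above the threshold, linearity and convexity imply neither monotone regularization nor diminishing returns for the full objective.

### 5.2 Further Analysis

Two restrictions hold for every training time.

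**Proposition 1.** *Let $\tau,q>0$.*

*(a) If $L$ is a convex quadratic, then $\Psi$ is a strict contraction.*

*(b) For every admissible $L$, we have $\|w_1-w_{\rm init}\|\ge(2-\sqrt3)\,\|w_0-w_{\rm init}\|$.*

**(a) Effect of the loss.** In our model, masked pixel regression always gives convergent rounds, whereas masked-token prediction can give oscillating ones.

**(b) Effect on distance.** Before fine-tuning, the first round can shrink the distance from initialization by at most a universal factor. We do not claim that $2-\sqrt3$ is optimal.

**(c) Chaos.** Let $n=1$ and $\tau q>\sigma_*$. The map $G(u)=\operatorname{dist}(\kappa u,2\mathbb Z)$ sends $[-1,2]$ into $[0,1]$ and is piecewise linear with slopes $\pm\kappa$. Such an interval map has topological entropy $\ln\kappa$ (Misiurewicz & Szlenk, 1980). Entropy is lower semicontinuous on continuous interval maps in the uniform norm (Misiurewicz, 1979). Theorem 2 therefore gives round maps of $[-1,2]$ with entropy above any given number smaller than $\ln\kappa$. Positive entropy is thus possible immediately above the threshold.

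## 6 Conclusion

For fixed features, a frozen decoder and finite-time gradient flow, we characterized the maps that one round of self-distillation can approximate. The characterization gives a sharp threshold, $\tau q=3/2+\ln2$, up to which the first round always moves the representations most. The examples above the threshold are worst cases. They depend on $\tau$, they use large features and many coordinates, and the constant $C$ in Theorem 3 can be large. They do not show that trained transformers oscillate. They show that a theory of the full objective needs assumptions beyond linearity and convexity.

# Appendix

## A Proofs

We begin with two lemmas for Theorem 2. We identify $\mathbb R^k$ with the first $k$ coordinates of any larger Euclidean space. A half-space projection extends to the larger space by leaving the new coordinates unchanged, so we may add unused coordinates at any time.

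**Lemma 1.** *Let $E\subset\mathbb R^k$ be compact and let $N:E\to\mathbb R^k$ be 1-Lipschitz. For every $\varepsilon>0$ there are $D\ge k$ and a finite composition $\Pi$ of projections onto closed half-spaces of $\mathbb R^D$ such that $\|\Pi(z)-N(z)\|\le\varepsilon$ on $E$.*

*Proof.* Call a configuration $(z_i')_{i\le m}$ *reachable* from $(z_i)_{i\le m}$ if such compositions can bring all the $z_i$ simultaneously arbitrarily close to the $z_i'$. Reachability is closed under limits. It is also transitive, because projections are 1-Lipschitz. Since $N$ is 1-Lipschitz too, it suffices to reach $(N(z_i))$ from a finite $\varepsilon/3$-net $(z_i)$ of distinct points of $E$.

*Step 1: congruent configurations are reachable.* Write $z_i=a+Uv_i$ and $z_i'=b+Vv_i$, with linear isometries $U$ and $V$. Let $J$ be a linear isometry from their common domain into unused coordinates. The maps

$$U_j=\cos\Big(\frac{j\pi}{2M}\Big)U+\sin\Big(\frac{j\pi}{2M}\Big)J,\qquad 0\le j\le M,$$

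are isometries, and $U_{j+1}^\top U_j=\cos(\frac{\pi}{2M})I$. Successive projections onto $a+\operatorname{ran}U_j$ therefore send $a+Uv$ to $a+\cos^M(\frac{\pi}{2M})Jv$. This tends to $a+Jv$ as $M\to\infty$.

Projection onto $b+\operatorname{ran}J$ sends $a+Jv$ to $b+Jv$. A second rotation then reaches $b+Vv$. Each affine projection used here is a composition of projections onto mutually orthogonal hyperplanes, and each of those is a composition of two half-space projections. This step also settles $m=1$, so assume $m\ge2$.

*Step 2: an arbitrarily small move gives affine independence.* Choose a vector $g$, relabel the points, and choose numbers $\mu_j$ so that

$$\langle g,z_{j-1}\rangle<\mu_j<\langle g,z_j\rangle\qquad(2\le j\le m).$$

Take distinct unused coordinate vectors $e_2',\dots,e_m'$. For $j=2,\dots,m$, project onto

$$\{z:\delta(\langle g,z\rangle-\mu_j)+\langle e_j',z\rangle\le0\}.$$

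Every point moves by $O(\delta)$, so the strict inequalities persist for small $\delta>0$. The $e_j'$ coordinate of point $i$ becomes nonzero exactly when $i\ge j$, and later projections do not change it. The differences from the first point thus have a triangular minor with nonzero diagonal.

*Step 3: one distance can be shortened almost alone.* Let $\mathcal D$ be the set of squared-distance arrays $\mathbf d=(d_{ij})$ of affinely independent configurations. It is open and convex, since it is defined by positive definiteness of the matrix $\big(\tfrac12(d_{1i}+d_{1j}-d_{ij})\big)_{i,j\ge2}$.

For such a configuration, let $\lambda_i$ be the barycentric coordinate functions, extended to be constant in directions orthogonal to the affine hull. Their gradients $g_i$ are nonzero, and the inner products of these gradients depend continuously on $\mathbf d$.

Given $i\ne j$ and a small $\eta\ge0$, put

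$$\theta=\eta\|g_j\|^2/2,\qquad h=\theta\lambda_i-\lambda_j .$$

Then $h(z_i)=\theta$, $h(z_j)=-1$, and $h$ vanishes at the other points. Projection onto $\{h\le0\}$ moves only $z_i$, by $-\theta\nabla h/\|\nabla h\|^2$. For $l\neq i$, it lowers $d_{il}$ by

$$\frac{\theta^2-2\theta h(z_l)}{\|\theta g_i-g_j\|^2}=\begin{cases}\eta+O(\eta^2),&l=j,\\ O(\eta^2),&l\ne j.\end{cases}$$

These estimates are uniform on compact subsets of $\mathcal D$.

*Step 4: all distances can be shortened.* Let $\mathbf d^0,\mathbf d^1\in\mathcal D$ with $\mathbf d^1\le\mathbf d^0$ entrywise. Starting from $\mathbf d^0$, sweep $M$ times through all pairs, applying Step 3 with $\eta=(d^0_{ij}-d^1_{ij})/M$.

There are $O(M)$ steps, each with error $O(M^{-2})$. By induction, for large $M$ the arrays stay in a fixed compact neighborhood in $\mathcal D$ of the segment $[\mathbf d^0,\mathbf d^1]$, and they end within $O(1/M)$ of $\mathbf d^1$. Square roots of Gram matrices are continuous. Hence, by Step 1, every configuration with array $\mathbf d^1$ is reachable.

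Finally, set $z_i^*=(1-\eta)N(z_i)+\eta'e_i''$, with distinct unused coordinate vectors $e_i''$. For $0<\eta<1$ and sufficiently small $\eta'>0$, these points are affinely independent, and all their distances are strictly smaller than those of $(z_i)$. Steps 2 and 4 reach $(z_i^*)$. Letting $\eta,\eta'\to0$ finishes the proof. ∎

A *program* on $\mathbb R^D$, with $D\ge n$, consists of 1-Lipschitz *gates* $N_1,\dots,N_m:\mathbb R^D\to\mathbb R^D$ and times $0<s_1\le\dots\le s_m\le\tau$. Given $u\in\mathbb R^n$ and $q'\in\{0,q\}$, it starts from $v=0$ and follows

$$\dot v=B(v):=q'P^\top(u-Pv),$$

where $P$ selects the first $n$ coordinates. At time $s_j$ it replaces $v$ by $N_j(v)$, in the order of the indices. Its output is the final value of $Pv$. The case $q'=q$ describes a student, and $q'=0$ describes the first teacher.

**Lemma 2.** *For every program and all $R,\varepsilon>0$, there is a binary instance such that $\Psi(u)$ is within $\varepsilon$ of the output for $q'=q$ whenever $\|u\|\le R$, and $u_0$ is within $\varepsilon$ of the output for $q'=0$.*

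*Proof.* All estimates below are uniform in $\|u\|\le R$ and $q'\in\{0,q\}$.

*Step 1: half-space gates.* The states entering each gate form a compact set. Replace the gate by an approximation on that set from Lemma 1, increasing $D$ if necessary. Projections and the flow of $B$ are 1-Lipschitz, so the errors at most add.

The output depends continuously on $u$ and on the ordered times. We may therefore assume that $0<s_1<\dots<s_m<\tau$ and that $N_j$ projects onto $\{v:\langle g_j,v\rangle\le\mu_j\}$, where $\|g_j\|=1$. The number $m$ is now fixed.

*Step 2: the data.* Let $K=\max(3m+1,n)$. Let $x_1$ be the all-zero sequence of length $K$. For $2\le i\le n$, let $x_i$ consist of $i$ ones followed by zeros. Let $\hat x_k$ be $x_1$ with only position $k$ masked. No other training sequence produces $\hat x_k$, since each has at least two ones.

Set $\varphi=0$ on all other inputs that contain a mask. Then

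$$L(w)=\text{const}+c\sum_{k=1}^K\ell\big(\langle\varphi(\hat x_k),w\rangle\big),\qquad c=\frac{\gamma(1-\gamma)^{K-1}}{n}.$$

We may thus prescribe any $3m+1$ linear forms in $w$ as logits, and set the remaining ones to zero. The constant $c>0$ is now fixed.

*Step 3: switched logistic terms.* For large $\beta$, let $\delta=\beta^{-1/2}$ and $I_j=[s_j,s_j+\delta]$. These intervals are disjoint and lie in $(0,\tau)$. Consider

$$\dot v=B(v)-c\beta\sum_{j=1}^m\mathbf 1_{I_j}(s)\,\ell'\big(\beta(\langle g_j,v\rangle-\mu_j)\big)\,g_j,\qquad v(0)=0 .\tag{2}$$

We claim that its output tends to that of the program as $\beta\to\infty$.

On $I_j$, let $\tilde v$ solve the same equation without $B$, from the same state at time $s_j$. It moves only along $g_j$, and $\psi=\langle g_j,\tilde v\rangle-\mu_j$ satisfies $\dot\psi=-c\beta\ell'(\beta\psi)$. The speed is at least $c\beta/2$ when $\psi\ge0$, and at most $c\beta e^{-\sqrt\beta}$ when $\psi\le-\delta$. For bounded initial states and large $\beta$, it follows that

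$$0\le\min(\psi(s_j),0)-\psi(s_j+\delta)\le\delta+c\sqrt\beta\,e^{-\sqrt\beta}.$$

So $\tilde v$ stays bounded, and its endpoint tends to the half-space projection of its initial state, uniformly on bounded sets.

Both terms of (2) are negative gradients of convex functions of $v$. Hence

$$\tfrac12\tfrac{d}{ds}\|v-\tilde v\|^2\le\langle B(\tilde v),v-\tilde v\rangle,$$

which gives $\|v-\tilde v\|=O(\delta)$ on $I_j$. Outside the intervals, (2) follows $B$ for durations within $\delta$ of those in the program. Induction on $j$ proves the claim. Fix a sufficiently large $\beta$.

*Step 4: clocks.* It remains to remove the explicit time dependence from (2). Let

$$S=\{s_j,\ s_j+\delta:j\le m\}\cup\{\tau\}.$$

For a large number $X$, append to $v$ a weight $X\xi_\theta$ for each $\theta\in S$, and one further weight $X\xi_*$. Define $w_{\rm init}$ by $v=0$, $\xi_\theta=-\theta$ and $\xi_*=1$. Use the $3m+1$ logits

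$$-X^2\xi_\theta/c\quad(\theta\in S),\qquad \beta\big(\langle g_j,v\rangle-\mu_j\xi_*\big)-\sqrt X\,h_j\quad(j\le m),\tag{3}$$

where

$$h_j=-\xi_{s_j}+\xi_\tau-\xi_{s_j+\delta}+(\tau-s_j-\delta)\xi_* .$$

All of them are linear in the weights. Below, implied constants do not depend on $X$.

The second family in (3) has coefficients $O(X^{-1/2})$ on the appended weights. Since $0<\ell'<1$, gradient flow gives, regardless of $v$,

$$\dot\xi_*=O(X^{-3/2}),\qquad\dot\xi_\theta=\ell'(-X^2\xi_\theta/c)+O(X^{-3/2}).$$

The function $\xi\mapsto\ell'(-X^2\xi/c)$ is decreasing, so the error term changes $\xi_\theta$ by $O(X^{-3/2})$ on $[0,\tau]$. This function takes values in $(0,1)$. It is at least $1-e^{-X/c}$ for $\xi\le-1/X$, and at most $e^{-X/c}$ for $\xi\ge1/X$. Therefore, uniformly on $[0,\tau]$,

$$\xi_\theta(s)=\min(s-\theta,0)+O(1/X),\qquad\xi_*(s)=1+O(X^{-3/2}).$$

Substitution gives $h_j(s)=\operatorname{dist}(s,I_j)+O(1/X)$. The equation for $v$ is consequently

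$$\dot v=B(v)-c\beta\sum_{j}\ell'\Big(\beta(\langle g_j,v\rangle-\mu_j)-\sqrt X\operatorname{dist}(s,I_j)+O(X^{-1/2})\Big)g_j .$$

The logistic terms have total norm at most $mc\beta$, so $v$ is bounded independently of $X$. Along this trajectory, the right-hand side differs from that of (2) by

$$O\Big(X^{-1/2}+\sum_j\mathbf 1_{\{s\notin I_j\}}\,e^{-\sqrt X\operatorname{dist}(s,I_j)}\Big).$$

The integral of this error over $[0,\tau]$ is $O(X^{-1/2})$. The right-hand side of (2) is Lipschitz in $v$ with a constant independent of $X$. By Grönwall's inequality, the two solutions differ by $O(X^{-1/2})$. Taking $X$ large completes the proof. ∎

### A.1 Proof of Theorem 1

Assume $b=\|u-u'\|>0$, and let $\Delta=w^u-w^{u'}$. By (1) and the convexity of $L$,

$$\tfrac12\tfrac{d}{ds}\|\Delta\|^2\le q\,\langle P\Delta,\ u-u'-P\Delta\rangle .$$

Put $r=\|\Delta\|/b$ and $\alpha=\|P\Delta\|/b$, so that $0\le\alpha\le r$. Wherever $r>0$,

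$$r\dot r\le q\,\alpha(1-\alpha)\le q\,r\,h(r),\qquad h(r)=\begin{cases}1-r,&r\le1/2,\\1/(4r),&r\ge1/2.\end{cases}$$

The function $\kappa(\cdot)$ solves $\kappa'=h(\kappa)$ with $\kappa(0)=0$, so its inverse has derivative $1/h>0$. Hence $\frac d{ds}\kappa^{-1}(r(s))\le q$ wherever $r>0$.

We have $r(0)=0$. If $r(\tau)>0$, integrating from the last zero of $r$ gives $r(\tau)\le\kappa(\tau q)$. This proves the first inequality. The others follow from $\|P\|=1$ and induction on $t$. ∎

### A.2 Proof of Theorem 2

We construct a program on $\mathbb R^n\times\mathbb R^n$. Just before its last gate, a student's state will be $Zu$, where $Z$ is linear, $Z^\top Z=r^2I$, and $r>0$ is arbitrarily close to $\kappa$.

If $\tau q\le\ln2$, no earlier gates are needed, because the state at time $\tau$ is $(\kappa u,0)$.

Otherwise, wait until time $(\ln2)/q$, when the state is $(u/2,0)$. Divide the remaining time into $M$ intervals of length $h=(\tau q-\ln2)/(qM)$. During one interval, a state $(u/2,\zeta u)$ becomes $(au,\zeta u)$, where $a=1-e^{-qh}/2>1/2$.

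At the end of the interval, apply the planar rotation, tensored with $I_n$, that sends this state to

$$(u/2,\ \zeta'u),\qquad \zeta'=\sqrt{\zeta^2+a^2-1/4}.$$

The rotation does not depend on $u$, so it is a valid gate. Since $a^2-1/4=qh/2+O(h^2)$, after $M$ intervals we have

$$r^2=\tfrac14+M\big(a^2-\tfrac14\big)\longrightarrow\tfrac14+\tfrac12(\tau q-\ln2)=\kappa^2\qquad(M\to\infty).$$

In both cases, finish at time $\tau$ with the gate

$$v\longmapsto\Big(\frac r\kappa\,G\big(Z^\top v/r^2\big),\ 0\Big).$$

Its Lipschitz constant is at most $(r/\kappa)\cdot\kappa\cdot(1/r)=1$. A student outputs $(r/\kappa)G(u)$. For $q'=0$ the state remains zero until the last gate, so the teacher outputs $(r/\kappa)G(0)$.

Choose $r$ so that these outputs are within $\varepsilon/2$ of $G(u)$ and $G(0)$ for all $\|u\|\le R$. Then apply Lemma 2 with accuracy $\varepsilon/2$. ∎

### A.3 Proof of Corollary 1

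Theorem 1 gives the upper bound, and it gives geometric convergence when $\kappa<1$.

For the lower bound, take $n=1$ and $G(u)=\kappa u+1$. The orbit starting at $G(0)=1$ has increments $\kappa,\kappa^2,\dots$. By Theorem 2, with $R$ large and $\varepsilon\to0$, the values $u_0,\dots,u_{t+1}$ approach this orbit. The ratio therefore tends to $\kappa^t$.

If $\kappa>1$, choose $0<\eta\le\varepsilon$ with $1-2\eta\ge1/\kappa$. Let $G$ equal 1 on $(-\infty,\eta]$, equal 0 on $[1-\eta,\infty)$, and be affine in between. This map is $\kappa$-Lipschitz. Apply Theorem 2 with $R=2$ and accuracy $\eta$. Then $|u_0-1|\le\eta$, and $\Psi$ maps each of the intervals $[-\eta,\eta]$ and $[1-\eta,1+\eta]$ into the other. ∎

### A.4 Proof of Theorem 3

Let $m\ge2$ be a common period, and read indices of $a_t$, $b_t$ and $z_t$ modulo $m$. Put $\rho=e^{-2qT}$, $\eta=\varepsilon/2$ and $\theta_t=2\pi(t+1)/m$. For large $\Lambda$, define

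$$z_t=\big(a_t/\rho,\ b_t/\rho,\ \Lambda(\cos\theta_t-1),\ \Lambda\sin\theta_t\big)\in\mathbb R^4 .$$

For $0\le t<m$, let $E_t$ be the closed ball of radius $\eta$ about $z_t$. Add the origin to $E_{m-1}$, noting that the last two coordinates of $z_{m-1}$ vanish. Set $G=z_{t+1}$ on $E_t$.

For $i\ne j$, put $c_{ij}=2|\sin(\pi(i-j)/m)|>0$. The last two coordinates show that $E_i$ and $E_j$ are at distance at least $\Lambda c_{ij}-2\eta$. Their images are at distance at most $\Lambda c_{ij}+O(1)$ as $\Lambda\to\infty$. Since $\kappa>1$, the map $G$ is well defined and $\kappa$-Lipschitz for large $\Lambda$.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $G$ to $\mathbb R^4$, and apply Theorem 2 with accuracy $\eta$ on a ball containing every $E_t$. As $G(0)=z_0$, induction gives

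$$\|u_t-z_t\|\le\eta\qquad\text{for all }t\ge0 .$$

Choose the label vector $\sqrt{2q}\,(Y,0,0,0)$. The clean features are $\sqrt{2q}\,e_i$, and the construction has $Pw_{\rm init}=0$. Fine-tuning therefore changes only the first four coordinates, and

$$Pw_{t,T}=\rho u_t+(1-\rho)Ye_1 .$$

Let $x^\circ$ consist of a single one followed by zeros. It is not a training sequence, so we may set $\varphi(x^\circ)=e_2$. Then $f(x^\circ,w_{t,T})=\rho u_{t,2}$, which is within $\eta$ of $b_t$.

The gradient of $L$ is bounded, so the remaining coordinates of $w_t-w_{\rm init}$ are bounded uniformly in $t$. They do not depend on $Y$. Thus, uniformly in $t$ as $Y\to\infty$,

$$\|w_{t,T}-w_{\rm init}\|=\sqrt{\big((1-\rho)Y+\rho u_{t,1}\big)^2+O(1)}=(1-\rho)Y+\rho u_{t,1}+O(1/Y).$$

Since $|\rho u_{t,1}-a_t|\le\eta$, it suffices to take $Y$ large and $C=(1-\rho)Y$. ∎

### A.5 Proof of Proposition 1

(a) Let $Q=qP^\top P$, $A=\nabla^2L+Q$ and $E=\int_0^\tau e^{-sA}\,ds$. The map $\Psi$ is affine with linear part $qPEP^\top$. Since $0\preceq Q\preceq A$,

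$$\|qPEP^\top\|=\|E^{1/2}QE^{1/2}\|\le\|E^{1/2}AE^{1/2}\|=\|I-e^{-\tau A}\|<1 .$$

(b) Translate so that $w_{\rm init}=0$. Along the gradient flow of a convex function $F$, the value $F(w(s))$ is nonincreasing, and $\frac12\frac d{ds}\|w-z\|^2\le F(z)-F(w)$ for every $z$. Integration gives the standard inequality

$$\|w(\tau)-z\|^2+2\tau\big(F(w(\tau))-F(z)\big)\le\|z\|^2 .$$

Apply it to the teacher with $z=w_1$ and to the first student with $z=w_0$, and add the results. The values of $L$ cancel. The distillation loss is nonnegative and vanishes at $w_0$. Therefore

$$2\big(\|w_0\|-\|w_1\|\big)^2\le2\|w_0-w_1\|^2\le\|w_0\|^2+\|w_1\|^2 .$$

Solving this quadratic inequality gives $\|w_1\|\ge(2-\sqrt3)\|w_0\|$. ∎
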